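\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage[round]{natbib}

\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\veps{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\F{\mathbb{F}}
\newcommand\cD{\mathcal{D}}
\newcommand\cF{\mathcal{F}}
\newcommand\cN{\mathcal{N}}
\newcommand\cT{\mathcal{T}}
\renewcommand\t{{\scriptscriptstyle\top}}
\newcommand\norm[1]{\|#1\|}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\Rad}{Rad}

\title{Counting the parameters of a deep network by stable ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We use weighted sampling of outer products to bound the complexity of deep
  networks.
  Consider scalar-output ReLU networks without biases, of depth $L$ and
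  arbitrary widths, whose $j$-th weight matrix has spectral norm at most one
  and squared Frobenius norm at most $r_j\geq1$.
  Their Rademacher complexity on $n$ points of the unit ball is
  $O(\sqrt{P/n}\,\log^{5/2}(2n))$, where $P=\sum_j r_jr_{j+1}$.
  This is the parameter-counting bound with stable ranks in place of widths.
  When the $r_j$ have a common large value $r$, the depth is at least three,
  and $n\leq\exp(r^{1/3})$, we prove a lower bound that matches up to a
  factor $r^{o(1)}\log^{O(1)}(2n)$.
  This factor does not depend on the depth.
\end{abstract}

\section{Introduction}

Let a depth $L\geq2$ and numbers $r_1,\dotsc,r_{L-1}\geq1$ be given, and put
$r_L:=1$.
Let $\cF$ be the class of real-valued functions
\[
  f(x)=W_L\,\phi(W_{L-1}\dotsm\phi(W_1x)\dotsm),
  \qquad \norm{W_j}\leq1,\quad \norm{W_j}_F^2\leq r_j .
\]
The matrices may have any dimensions, and $\norm{\cdot}$ is the spectral
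norm.
The activation $\phi$ acts entrywise; in this section it is the ReLU,
$\phi(u)=u\vee0$.%
\footnote{Throughout, $\vee$ and $\wedge$ denote maximum and minimum, and
$C$ and the constants hidden by $\lesssim$ and $O(\cdot)$ are absolute.}
Dividing each layer of a network by its spectral norm puts it in such a
class, with $r_j$ equal to the stable rank
$\sr(W_j)=\norm{W_j}_F^2/\norm{W_j}^2$.
We want to determine the Rademacher complexity
\[
  \Rad_n(\cF):=\sup_{\norm{x_1},\dotsc,\norm{x_n}\leq1}
  \E\sup_{f\in\cF}\frac1n\sum_{t=1}^n\xi_tf(x_t),
\]
where the $\xi_t$ are independent random signs and the input dimension is
unrestricted.
In approximate matrix multiplication, stable ranks can take the place of
dimensions \citep{Hsu14}.
The question is whether they can also do so in a long product with
nonlinearities between the factors.

To compare earlier bounds, take $r_1=\dotsb=r_{L-1}=r$ and ignore logarithmic
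factors.
The bound of \citet{GRS18} involves the product of the Frobenius norms, and
guarantees accuracy $\veps$ when
\[
  n\gtrsim\frac{L\,r^{L-1}}{\veps^2}.
\]
The margin bounds of \citet{BFT17} and \citet{NBS18} are polynomial in the
depth, but they involve the largest width $h$ and ask for
\[
  n\gtrsim\frac{L^3hr}{\veps^2}.
\]
\citet{HJTW21} remove the polynomial dependence on $h$ by sampling outer
products in every layer and then covering the resulting narrow network.
This costs a slower rate:
\[
  n\gtrsim\frac{L^6r^2}{\veps^4}.
\]
Width-independent bounds for general Lipschitz activations are given by
\citet{MS23}, and, with a milder dependence on the Frobenius norms, in a
recent preprint \citep{Pre26}.
We do not attempt a quantitative comparison with the latter.

We show that, up to logarithmic factors, it is enough to have
\[
  n\gtrsim\frac{Lr^2}{\veps^2},
  \qquad\text{and in general}\qquad
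  n\gtrsim\frac{P}{\veps^2},\quad P:=\sum_{j=1}^{L-1}r_jr_{j+1}
\]
(Theorem~\ref{thm:upper}).
A network with hidden widths $r_1,\dotsc,r_{L-1}$ has exactly $P$ weights
after its first layer.
We also show that the exponents of $L$, $r$ and $\veps$ are simultaneously
optimal.
For large $r$, every $L\geq3$ and every $n\leq\exp(r^{1/3})$, the
complexity $\Rad_n(\cF)$ is within a factor $r^{o(1)}\log^{O(1)}(2n)$ of
$1\wedge\sqrt{Lr^2/n}$ (Theorem~\ref{thm:lower}).

Like \citet{HJTW21}, we write each layer as a sum of outer products, one per
neuron, and sample from the sum.
Like \citet{DG19}, we obtain a cover from random estimators with short
descriptions.
Three features of the estimator give the improvement.
First, it samples at several precisions, so that few neurons need accurate
descriptions.
This is the multilevel Monte Carlo device \citep{Giles08}; a related
multiscale estimator is used for two-layer networks by \citet{DG22}.
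Second, it is almost unbiased, so the errors of different layers add in
squares.
Third, its cost at a layer is governed by the squared norm that the signal
\emph{loses} at that layer and the previous one.
These losses sum to $O(1)$ in expectation, however deep the network is.

The lower bound stores Reed--Muller codewords in the weights and decodes them
along lines, in the classical way \citep[see][]{Yek12}.
Locally decodable codes have been connected to Rademacher and Gaussian
averages before, by \citet{BNR12} and \citet{BDG17}.

\section{The sampling scheme and estimator}
\label{sec:scheme}

In this section and the next, $\phi$ is any $1$-Lipschitz function with
$\phi(0)=0$, and $h$ bounds the hidden widths.
Define
\[
  \Psi:=\{u\mapsto\phi(su)/s \;:\; s=2^t,\ t\in\mathbb{Z},\
  h^{-1/2}\leq s\leq2\}.
\]
Then $|\Psi|\leq2+\log_2h$.
If $\phi$ is positively homogeneous, as the ReLU is, then $\Psi=\{\phi\}$
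and $h$ plays no role.

A \emph{dictionary} is a pair $\cD=(F,G)$, where $F$ is a subspace of $\R^n$
and $G$ is a matrix with $n$ columns.
It \emph{represents} a matrix $Z\in\R^{N\times n}$ if $\norm{Z}_F\leq1$ and
\[
  Z=Y+B^\t G,
  \quad\text{where the rows of $Y$ lie in $F$ and $\norm{B}_F\leq1$.}
\]
Define
\[
  \cT(\cD):=\{z=y+G^\t b \;:\; y\in F,\ \norm{b}\leq1,\ \norm{z}\leq1\}.
\]
For each dictionary and each integer $k\geq0$, fix a smallest set
$\cN_k(\cD)\subset\R^n$ that has a point within distance $2^{-k}$ of every
point of $\cT(\cD)$.

The scheme processes one layer.
Its parameters are positive integers $r,r',K$ and a variance budget
$v\in[2^{-K},1]$.
Its inputs are:
\begin{itemize}
  \item a dictionary $\cD=(F,G)$ with $\dim F\leq4r$;
  \item a matrix $Z=[z_1|\dotsb|z_N]^\t$ with $N\leq h$, represented by $\cD$
    with $B=[b_1|\dotsb|b_N]$;
  \item a matrix $A=[a_1|\dotsb|a_N]$ with $\norm{A}\leq1$ and
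    $\norm{A}_F^2\leq r'$.
\end{itemize}
It returns a random estimate $Z'$ of $A\phi(Z)=\sum_ia_i\phi(z_i)^\t$,
together with a new dictionary $\cD'$.

\paragraph{Weights.}
Let $s_i$ be the smallest integer power of two such that
\[
  s_i^2\geq\frac{\norm{a_i}^2}{r'}+\norm{b_i}^2+\norm{z_i}^2+\frac1N .
\]
As in \citet{Hsu14}, the weight is a sum of normalized squared lengths from
the different factors, so it controls all of them at once:
\begin{equation}
  \label{eq:weights}
  \sum_{i=1}^Ns_i^2\leq16,\qquad
  \norm{a_i}^2\leq r's_i^2,\qquad
  z_i/s_i\in\cT(\cD),\qquad
  h^{-1/2}\leq s_i\leq2 .
\end{equation}

\paragraph{Levels.}
For $0\leq k\leq K$, pick $\zeta_{ik}\in\cN_k(\cD)$ within $2^{-k}$ of
$z_i/s_i$, and put $u_{ik}:=\phi(s_i\zeta_{ik})/s_i$.
The vector $u_{ik}$ is determined by an element of $\Psi$ and an element of
$\cN_k(\cD)$.
Let $H_k$ be the matrix with rows $s_iu_{ik}^\t$.
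By \eqref{eq:weights},
\begin{equation}
  \label{eq:levels}
  \norm{H_k-\phi(Z)}_F\leq4\cdot2^{-k}.
\end{equation}
The coarsest level we use depends on the squared norm lost in the layer.
Define
\[
  \delta:=\norm{Z}_F^2-\norm{A\phi(Z)}_F^2\in[0,1],
  \qquad \theta:=\delta+v,
\]
and let $k_0$ be the smallest nonnegative integer with $4^{-k_0}\leq\theta$.
Then $k_0\leq K$ and $\theta/4\leq4^{-k_0}\leq\theta$.

\paragraph{The subspace.}
Among the subspaces spanned by at most $4r'$ of the vectors $u_{ik_0}$, let
$F'$ minimize $\norm{H_{k_0}Q}_F$, where $Q$ is the orthogonal projection
onto $(F')^\perp$.
Define
\[
  g_{ik_0}:=Qu_{ik_0},\qquad
  g_{ik}:=Q(u_{ik}-u_{i,k-1})\quad\text{for }k_0<k\leq K .
\]

\paragraph{The estimator.}
The component in $F'$ is kept, and only the remainder is sampled.
For $k_0\leq k\leq K$, put
\[
  m_k:=\frac{Kr'4^{-k}}{v}.
\]
Draw independent Poisson variables $\nu_{ik}$ with means $m_ks_i^2$, and let
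$\nu_k:=\sum_i\nu_{ik}$.
Define
\[
  \widetilde Z:=AH_K(I-Q)
  +\sum_{k=k_0}^K\sum_{i=1}^N\frac{\nu_{ik}}{m_ks_i}\,a_ig_{ik}^\t,
  \qquad
  Z':=\frac{\widetilde Z}{1\vee\norm{\widetilde Z}_F}.
\]
The new dictionary is $\cD':=(F',G')$, where $G'$ has $\nu_{ik}$ copies of
the row
\[
  \frac{\sqrt{(K+1)r'\nu_k}}{m_k}\,g_{ik}^\t
\]
for each pair $(i,k)$.
(If nothing is sampled, $G'$ is a single zero row.)

\section{The result}

\begin{theorem}
  \label{thm:upper}
  Let $\phi$ be $1$-Lipschitz and positively homogeneous.
  For all $L\geq2$, $r_1,\dotsc,r_{L-1}\geq1$ and $n\geq1$, with $r_L=1$ and
  no restriction on the widths,
  \[
    \Rad_n(\cF)\leq
    C\sqrt{\frac{\sum_{j=1}^{L-1}r_jr_{j+1}}{n}}\;\log^{5/2}(2n).
  \]
  If $\phi$ is only $1$-Lipschitz with $\phi(0)=0$, and the hidden widths are
  at most $h$, the same bound holds with
  $\log^2(2n)\sqrt{\log(2n)+\log\log(4h)}$ in place of $\log^{5/2}(2n)$.
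\end{theorem}

\begin{remark}
  For homogeneous $\phi$, the constraints $\norm{W_j}\leq S_j$ and
  $\norm{W_j}_F^2\leq r_jS_j^2$ simply multiply the bound by $\prod_jS_j$.
\end{remark}

\begin{remark}
  Suppose that $\norm{W_j}\leq1$ and the lengths of the rows of $W_j$ sum to
  at most $\beta_j$, where $\beta_j\geq1$.
  Then $\norm{W_j}_F^2\leq\beta_j$, so $P\leq\sum_j\beta_j^2$.
  For scalar outputs, entrywise activations and zero reference matrices,
  Theorem~\ref{thm:upper} therefore replaces the factor
  $(\sum_j\beta_j^{2/3})^{3/2}$ of \citet{BFT17} by
  $(\sum_j\beta_j^2)^{1/2}$, up to logarithms.
\end{remark}

The proof runs the scheme of Section~\ref{sec:scheme} through the network and
counts the dictionaries that arise.
For a single layer we need to control three things: the error of $Z'$, the
size of $G'$, and the number of bits that describe $\cD'$.

\begin{claim}
  \label{claim:net}
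  For every dictionary $\cD=(F,G)$ and every $k\geq0$,
  \[
    \log|\cN_k(\cD)|\lesssim(k+1)\dim F+4^k\norm{G}_F^2 .
  \]
\end{claim}
\begin{proof}
  Let $z\in\cT(\cD)$.
  Its projection onto $F$ lies in the unit ball of $F$, which has a
  $2^{-k-1}$-net of size at most $(1+2^{k+2})^{\dim F}$.
  Its projection onto $F^\perp$ lies in the projection of the ellipsoid
  $\{G^\t b:\norm{b}\leq1\}$, a set of Gaussian width at most $\norm{G}_F$.
  By Sudakov's inequality, a set of Gaussian width $w$ has an $\eta$-net of
  size at most $\exp(Cw^2/\eta^2)$.
  Take $\eta=2^{-k-1}$ and form all sums of points from the two nets.
\end{proof}

\begin{claim}
  \label{claim:residual}
  $\sum_is_i^2\norm{g_{ik}}^2\lesssim4^{-k}$ for $k_0\leq k\leq K$.
\end{claim}
\begin{proof}
  For $k>k_0$ the sum equals $\norm{(H_k-H_{k-1})Q}_F^2$, and
  \eqref{eq:levels} applies.
  For $k=k_0$ it equals $\norm{H_{k_0}Q}_F^2$.

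  Let $\Pi$ project onto the span of the eigenvectors of $A^\t A$ with
  eigenvalue greater than $1/2$.
  Its rank is at most $2r'$.
  Since $\norm{A}\leq1$, we have $I-\Pi\preceq2(I-A^\t A)$, and hence
  \[
    \norm{(I-\Pi)\phi(Z)}_F^2
    \leq2\bigl(\norm{\phi(Z)}_F^2-\norm{A\phi(Z)}_F^2\bigr)
    \leq2\delta\leq8\cdot4^{-k_0}.
  \]
  Together with \eqref{eq:levels}, this shows that $H_{k_0}$ is within
  Frobenius distance $7\cdot2^{-k_0}$ of a matrix of rank at most $2r'$.

  \citet{GS12} prove the following, for any matrix and any integers
  $c\geq\rho\geq1$.
  There is a set of at most $c$ rows such that projecting all rows onto their
  span has squared Frobenius error at most $(c+1)/(c+1-\rho)$ times that of
  the best approximation of rank $\rho$.
  With $\rho=2r'$ and $c=4r'$, this gives
  $\norm{H_{k_0}Q}_F^2\leq98\cdot4^{-k_0}$.
\end{proof}

\begin{claim}
  \label{claim:error}
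  For every fixed matrix $T$ with $\norm{T}_F\leq1$,
  \[
    \E\norm{Z'-T}_F^2\leq\norm{A\phi(Z)-T}_F^2+Cv .
  \]
\end{claim}
\begin{proof}
  Since $\sum_kg_{ik}=Qu_{iK}$, we have
  \[
    \E\widetilde Z=AH_K(I-Q)+\sum_is_ia_i(Qu_{iK})^\t=AH_K .
  \]
  By independence, \eqref{eq:weights} and Claim~\ref{claim:residual},
  \[
    \E\norm{\widetilde Z-AH_K}_F^2
    =\sum_{k}\frac1{m_k}\sum_i\norm{a_i}^2\norm{g_{ik}}^2
    \lesssim\sum_k\frac{r'4^{-k}}{m_k}
    \leq\frac{(K+1)v}{K}\leq2v .
  \]
  By \eqref{eq:levels}, $\norm{AH_K-A\phi(Z)}_F\leq4v$.
  Therefore
  \[
    \E\norm{\widetilde Z-T}_F^2
    \leq\bigl(\norm{A\phi(Z)-T}_F+4v\bigr)^2+O(v)
    \leq\norm{A\phi(Z)-T}_F^2+O(v),
  \]
  where we used $\norm{A\phi(Z)-T}_F\leq2$ and $v\leq1$.
  Finally, $Z'$ is the projection of $\widetilde Z$ onto the Frobenius unit
  ball, which contains $T$.
  So $\norm{Z'-T}_F\leq\norm{\widetilde Z-T}_F$.
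\end{proof}

\begin{claim}
  \label{claim:size}
  The dictionary $\cD'$ represents $Z'$, and
  $\E\norm{G'}_F^2\lesssim Kr'\theta$.
\end{claim}
\begin{proof}
  The rows of $AH_K(I-Q)$ lie in $F'$.
  The other term of $\widetilde Z$ equals $(B')^\t G'$, where $B'$ has
  $\nu_{ik}$ copies of the row $a_i^\t/(s_i\sqrt{(K+1)r'\nu_k})$.
  By \eqref{eq:weights}, each level contributes at most $1/(K+1)$ to
  $\norm{B'}_F^2$, so $\norm{B'}_F\leq1$.
  Dividing by $1\vee\norm{\widetilde Z}_F$ preserves these properties, so
  $\cD'$ represents $Z'$.

  The counts are independent Poisson variables, so
  $\E[\nu_k\nu_{ik}]=m_ks_i^2(1+\E\nu_k)\leq m_ks_i^2(1+16m_k)$.
  By Claim~\ref{claim:residual},
  \begin{align*}
    \E\norm{G'}_F^2
    &=(K+1)r'\sum_k\frac1{m_k^2}\sum_i\E[\nu_k\nu_{ik}]\,\norm{g_{ik}}^2\\
    &\lesssim Kr'\sum_{k=k_0}^K\Bigl(1+\frac1{m_k}\Bigr)4^{-k}\\
    &\lesssim Kr'\theta+Kv
    \;\lesssim\;Kr'\theta .
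    \qedhere
  \end{align*}
\end{proof}

The bound in Claim~\ref{claim:size} does not involve $G$, so the sizes of the
dictionaries do not compound from layer to layer.

\begin{claim}
  \label{claim:bits}
  Put $\Lambda:=K+\log|\Psi|$.
  A decoder that knows only $\cD$, $\Psi$ and $r,r',K,v$ can recover $\cD'$
  from a self-delimiting binary string of expected length at most
  \[
    CK\Lambda\,\frac{rr'}{v}\Bigl(\theta+\frac{\norm{G}_F^2}{r}\Bigr).
  \]
\end{claim}
\begin{proof}
  The string gives $k_0$ in unary, and then lists the at most $4r'$ vectors
  $u_{ik_0}$ that span $F'$.
  Next, for each level $k$, it has a list of $\nu_k$ items, one for each
  sample.
  The item for a sample of index $i$ is $u_{ik}$, together with $u_{i,k-1}$
  if $k>k_0$.
  One flag bit precedes each item and one ends each list.
  These data determine $F'$, $Q$, the $\nu_k$ and the rows of $G'$.
  Neither the index $i$ nor the vector $a_i$ is recorded.

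  By Claim~\ref{claim:net}, an item at level $k$ can be written with a fixed
  number of bits that is $O(\ell_k)$, where
  $\ell_k:=r\Lambda+4^k\norm{G}_F^2$.
  We have $\E\nu_k\leq16m_k$.
  Also $m_{k_0}\geq Kr'\theta/(4v)\geq Kr'/4$, so the unary part, the end
  markers and the first list take $O(m_{k_0}\ell_{k_0})$ bits together.
  The expected length is thus at most a constant times
  \[
    \sum_{k=k_0}^Km_k\ell_k
    =\frac{Kr'}{v}\sum_{k=k_0}^K\bigl(r\Lambda4^{-k}+\norm{G}_F^2\bigr)
    \lesssim\frac{Kr'}{v}\bigl(r\Lambda\theta+K\norm{G}_F^2\bigr).
    \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Rounding the $r_j$ up to integers multiplies $P$ by at most four, so assume
  that they are integers.
  Since $|f|\leq1$ on the unit ball, we may also assume $P\leq n$.
  Fix the data and put $X:=[x_1|\dotsb|x_n]/\sqrt n$.
  Replace $\phi$ by $u\mapsto\phi(\sqrt n\,u)/\sqrt n$, which satisfies the
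  same hypotheses.
  For a network $f\in\cF$, the matrices
  \[
    Z_1:=W_1X,\qquad Z_{j+1}:=W_{j+1}\phi(Z_j)
  \]
  then have Frobenius norm at most one, and
  $Z_L=(f(x_1),\dotsc,f(x_n))/\sqrt n$.
  We shall cover the set of possible $Z_L$.

  Fix $\veps\in(0,1]$, and define
  \[
    v_j:=\frac{\veps^2r_jr_{j+1}}{P},
    \qquad K:=\lceil\log_2(2P/\veps^2)\rceil .
  \]
  Then $2^{-K}\leq v_j\leq1$ and $\sum_jv_j=\veps^2$.
  Start with $\widehat Z_1:=Z_1$, which is represented by
  $\cD_1:=(\{0\},\sqrt{r_1}X)$.
  This dictionary does not depend on the network.
  For $j=1,\dotsc,L-1$, apply the scheme with fresh randomness to $\cD_j$,
  $\widehat Z_j$ and $W_{j+1}$, with parameters $r_j,r_{j+1},K,v_j$.
  Call the outputs $\widehat Z_{j+1}$ and $\cD_{j+1}=(F_{j+1},G_{j+1})$, and
  write $\delta_j,\theta_j$ for the values of $\delta,\theta$ in this step.

  Apply Claim~\ref{claim:error} conditionally on the earlier steps, once with
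  $T=Z_{j+1}$ and once with $T=0$.
  The map $Z\mapsto W_{j+1}\phi(Z)$ is $1$-Lipschitz, so
  \begin{align*}
    \E\norm{\widehat Z_{j+1}-Z_{j+1}}_F^2
    &\leq\E\norm{\widehat Z_j-Z_j}_F^2+Cv_j,\\
    \E\norm{\widehat Z_{j+1}}_F^2
    &\leq\E\norm{\widehat Z_j}_F^2-\E\delta_j+Cv_j .
  \end{align*}
  Summing over $j$ gives
  \begin{equation}
    \label{eq:telescoping}
    \E\norm{\widehat Z_L-Z_L}_F^2\lesssim\veps^2
    \qquad\text{and}\qquad
    \sum_{j=1}^{L-1}\E\theta_j\lesssim1 .
  \end{equation}
  Since $\norm{G_1}_F^2\leq r_1$, Claim~\ref{claim:size} and
  \eqref{eq:telescoping} give $\sum_{j=1}^L\E\norm{G_j}_F^2/r_j\lesssim K$.
  We have $r_jr_{j+1}/v_j=P/\veps^2$ for every $j$.
  By Claim~\ref{claim:bits}, the concatenated descriptions of
  $\cD_2,\dotsc,\cD_L$ therefore have expected length at most
  \[
    CK\Lambda\,\frac{P}{\veps^2}\sum_{j=1}^{L-1}
    \Bigl(\E\theta_j+\frac{\E\norm{G_j}_F^2}{r_j}\Bigr)
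    \lesssim\frac{K^2\Lambda P}{\veps^2}.
  \]

  The matrix $\widehat Z_L$ has a single row, which lies in $\cT(\cD_L)$.
  Append the index of a nearest point of $\cN_k(\cD_L)$, where
  $k=\lceil\log_2(1/\veps)\rceil$.
  As $\dim F_L\leq4$ and $\E\norm{G_L}_F^2\lesssim K$, this adds
  $O(K/\veps^2)$ bits in expectation, by Claim~\ref{claim:net}.
  By Markov's inequality, some outcome has both a string of length
  $O(K^2\Lambda P/\veps^2)$ and a decoded point within $O(\veps)$ of $Z_L$.
  The decoder is the same for all networks.
  After rescaling $\veps$ by a constant, we conclude that the covering number
  $N(\veps)$ of the set of possible $Z_L$ satisfies
  \[
    \log N(\veps)\lesssim
    \frac{P}{\veps^2}\,\log^2\frac{2P}{\veps}\,
    \Bigl(\log\frac{2P}{\veps}+\log|\Psi|\Bigr).
  \]
  Dudley's entropy integral, truncated at $n^{-1/2}$, now gives
  \begin{align*}
    \E\sup_{f\in\cF}\frac1n\sum_{t=1}^n\xi_tf(x_t)
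    &\lesssim\frac1{\sqrt n}
    +\frac1{\sqrt n}\int_{n^{-1/2}}^1\sqrt{\log N(\veps)}\,d\veps\\
    &\lesssim\sqrt{\frac Pn}\,\log^2(2n)\sqrt{\log(2n)+\log|\Psi|}.
  \end{align*}
  Both assertions follow from the bounds on $|\Psi|$ in
  Section~\ref{sec:scheme}.
\end{proof}

\section{The lower bound}

In this section $\phi$ is the ReLU, and the auxiliary notation is independent
of Sections~2 and~3.

\begin{theorem}
  \label{thm:lower}
  There are absolute constants $C$ and $r_0$ such that the following holds.
  Let $L\geq3$, let $r_1=\dotsb=r_{L-1}=r\geq r_0$, and let
  $1\leq n\leq\exp(r^{1/3})$.
  Then
  \[
    \Rad_n(\cF)\geq\frac1\Gamma\Bigl(1\wedge\sqrt{\frac{Lr^2}{n}}\Bigr),
    \qquad
    \Gamma:=\exp\bigl(C\sqrt{\log r\,\log\log r}\bigr)\log^C(2n).
  \]
  This remains true if every weight matrix is required to have rank at most
  $r$.
\end{theorem}

\begin{remark}
  Theorem~\ref{thm:lower} concerns equal $r_j$.
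  We do not claim that $P$ is the right quantity for every sequence $(r_j)$,
  and we do not know whether $\Gamma$ can be made polylogarithmic.
\end{remark}

We first build a network of depth three that stores many labels, and then
place about $L/8$ such networks one after another.
In the second step, a constant-factor loss per block would be exponential in
$L$.
So each input must pass unchanged through every block except its own.

Let $q\geq8$ be a power of two, let $2\leq m\leq q/4$ be an integer, and
define
\[
  N:=q^m,\qquad
  \kappa:=\binom{q-2+m}{m}\geq\frac{N}{m^m}\geq16 .
\]
Let $M\geq N$ be a power of two.
Identify the additive group of $\F_q^m$ with the bit strings of length
$\log_2N$.
Let $\chi_a\in\{\pm1\}^N$ be the character
$\chi_a(z)=(-1)^{\langle a,z\rangle}$, and let $H$ be the symmetric
orthogonal matrix with columns $\chi_a/\sqrt N$.
With $\circ$ denoting the entrywise product,
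\begin{equation}
  \label{eq:shift}
  H(\chi_a\circ Hw)=w(a+\cdot\,)\qquad\text{for all }w\in\R^N .
\end{equation}
Put $\alpha_0:=1$ and $\alpha_\ell:=2(-1)^\ell$ for $\ell\geq1$.
Comparing slopes shows that, for integers $0\leq S\leq B$,
\begin{equation}
  \label{eq:parity}
  S\bmod2=\sum_{\ell=0}^{B-1}\alpha_\ell\,\phi(S-\ell).
\end{equation}

Fix a nonzero $\F_2$-linear map $\pi\colon\F_q\to\F_2$.
A \emph{codeword} is a function $c(a)=\pi(p(a))$ on $\F_q^m$, where $p$ is a
polynomial over $\F_q$ of total degree at most $q-2$.
Since $\sum_{t\in\F_q}t^e=0$ for $0\leq e\leq q-2$, every codeword satisfies
\begin{equation}
  \label{eq:line}
  c(a)=\sum_{t\in\F_q\setminus\{0\}}c(a+tz)\pmod2
  \qquad\text{for all }a,z\in\F_q^m .
\end{equation}
Call a tuple of codewords $(c_1,\dotsc,c_M)$ \emph{good} if the $N\times M$
matrix $V$ with columns $H(-1)^{c_i}$ has all its entries in $[-q,q]$ and
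satisfies $\norm{V}\leq q\sqrt M$.

\begin{claim}
  \label{claim:code}
  There is a set $\Omega\subseteq[M]\times\F_q^m$ with $|\Omega|\geq M\kappa/4$
  such that every $y\colon\Omega\to\{0,1\}$ has the form $y(i,a)=c_i(a)$ for
  some good tuple.
\end{claim}
\begin{proof}
  Let $p$ be a uniformly random polynomial of degree at most $q-2$, let $c$
  be its codeword, and put $w:=(-1)^c$.
  Such polynomials can interpolate any values at any $q-1$ points, so the
  entries of $w$ are $(q-1)$-wise independent uniform signs.
  The moment of even order $q-2$ of an entry of $Hw$ is therefore the same as
  for independent signs, and is at most $q^{(q-2)/2}$.
  Hence
  \[
    \Pr\{\norm{Hw}_\infty>q\}\leq Nq^{-(q-2)/2}\leq1/2 .
  \]

  Let $w_1,\dotsc,w_M$ be independent copies of $w$ conditioned on
  $\norm{Hw}_\infty\leq q$.
  Then $\norm{w_i}^2=N$ and $\E w_iw_i^\t\preceq2I$.
  For independent positive semidefinite $N\times N$ matrices $Y_i$ of norm at
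  most $R$, the matrix Chernoff inequality \citep[Theorem~5.1.1]{Tropp15}
  states that $\E\norm{\sum_iY_i}\leq(e-1)\norm{\sum_i\E Y_i}+R\log N$.
  Thus
  \[
    \E\norm{V}^2\leq4M+N\log N\leq q^2M/2 .
  \]
  By Markov's inequality, at least a fraction $2^{-M-1}$ of all $M$-tuples of
  polynomials give good tuples.

  The polynomials form a space of functions of dimension $\kappa$ over
  $\F_q$.
  So there is a set $I$ of $\kappa$ points at which their values can be
  prescribed freely.
  The map that sends a tuple of polynomials to the labeling
  $(c_i(a))_{i\in[M],a\in I}$ is $\F_2$-linear and onto, so its fibers have
  equal size.
  The good tuples therefore produce at least $2^{M\kappa-M-1}$ labelings of
  $[M]\times I$.
  By Hoeffding's inequality and $\kappa\geq16$,
  \[
    \sum_{t\leq M\kappa/4}\binom{M\kappa}{t}
    \leq2^{M\kappa}e^{-M\kappa/8}<2^{M\kappa-M-1}.
  \]
  The Sauer--Shelah lemma now gives $\Omega$.
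\end{proof}

Define $\eta:=\sqrt{N/M}\leq1$ and
$x(i,a):=(e_i,\chi_a/\sqrt N,1)\in\R^M\times\R^N\times\R$.
The vector $x(i,a)$ has length $\sqrt3$.

\begin{claim}
  \label{claim:block}
  For every $y\colon\Omega\to\{0,1\}$, there are matrices $U_1,U_2,U_3$ of
  rank at most $2N+1$, with $\norm{U_1}\leq2q$, $\norm{U_2}\leq q^{5/2}$ and
  $\norm{U_3}\leq2\sqrt q$, such that
  \[
    U_3\,\phi(U_2\,\phi(U_1x(i,a)))=\eta\,y(i,a)
    \qquad\text{for all }(i,a)\in\Omega .
  \]
\end{claim}
\begin{proof}
  Take a good tuple for $y$, and put $w_i:=(-1)^{c_i}$.
  Define
  \[
    U_1(x',x'',x_0):=(g,-g,x_0),\qquad g:=Vx'/\sqrt M+qx'' .
  \]
  Then $\norm{U_1}\leq2q$.
  At the input $x(i,a)$ we have $g=(\eta Hw_i+q\chi_a)/\sqrt N$.
  The entries of $\eta Hw_i$ lie in $[-q,q]$, so
  \[
    \phi(g)+\phi(-g)=\bigl(q\mathbf 1+\eta\,\chi_a\circ Hw_i\bigr)/\sqrt N .
  \]
  Write the output of the first hidden layer as $u=(u^+,u^-,u_0)$, and define
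  \[
    \omega:=H\bigl(u^++u^--qu_0\mathbf 1/\sqrt N\bigr).
  \]
  The linear map $u\mapsto\omega$ has norm at most $2q$.
  At the input $x(i,a)$, \eqref{eq:shift} gives
  $\omega=\eta\,w_i(a+\cdot\,)/\sqrt N$.

  For $z\in\F_q^m$ and $0\leq\ell\leq q-2$, define
  \[
    (U_2u)_{z,\ell}:=\frac{\eta u_0}{\sqrt N}\Bigl(\frac{q-1}2-\ell\Bigr)
    -\frac12\sum_{t\neq0}\omega(tz).
  \]
  Each map $z\mapsto tz$ is a permutation.
  So the rows with a given $\ell$ form a matrix of norm at most
  $q/2+(q-1)q\leq q^2$, and $\norm{U_2}\leq q^{5/2}$.
  At the input $x(i,a)$,
  \[
    (U_2u)_{z,\ell}=\frac{\eta}{\sqrt N}(S_z-\ell),
    \qquad S_z:=|\{t\neq0:c_i(a+tz)=1\}| .
  \]
  Let $U_3$ be the row with entries $\alpha_\ell/\sqrt N$, so that
  $\norm{U_3}\leq2\sqrt q$.
  By \eqref{eq:parity} and \eqref{eq:line}, the output is
  $(\eta/N)\sum_z(S_z\bmod2)=\eta\,c_i(a)$.
  The rank bounds hold because the first hidden layer has $2N+1$ neurons and
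  $U_3$ is a row.
\end{proof}

The vectors $x(i,a)$ span too many dimensions to be carried through layers of
rank $r$.
We carry a short address instead and expand it when it is needed.
Write $i$ and $a$ as bit strings, let $b:=\log_2(MN)$ be their total length,
and define
\[
  v(i,a):=(i,a,1)/\sqrt{b+1}\in\R^{b+1}.
\]
This vector has nonnegative entries and length at most one.

\begin{claim}
  \label{claim:address}
  There are matrices $U_0$ and $R$ of norm $b^{O(1)}$ such that
  $R\,\phi(U_0v(i,a))=x(i,a)$ for all $i$ and $a$.
\end{claim}
\begin{proof}
  For each bit string $z$ of length $\log_2M$ and each $0\leq\ell<b$, use a
  neuron with input $(\sum_tz_ti_t-\ell)/\sqrt M$.
  Use the analogous neurons for $a$, with $\sqrt N$ in place of $\sqrt M$,
  and one more neuron with input $1$.
  These inputs are linear in $v(i,a)$, and the resulting matrix $U_0$ has
  Frobenius norm $O(b^2)$.
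  By \eqref{eq:parity}, a linear map of norm $O(\sqrt b)$ takes the outputs
  of these neurons to $(\chi_i/\sqrt M,\chi_a/\sqrt N,1)$, where
  $\chi_i\in\{\pm1\}^M$ is the character indexed by $i$.
  The orthogonal Hadamard matrix of order $M$ takes $\chi_i/\sqrt M$ to
  $e_i$.
\end{proof}

Dividing $U_0$, $U_1R$, $U_2$ and $U_3$ by the bounds on their norms, we
obtain for every $y\colon\Omega\to\{0,1\}$ a network $f_y$ of depth four, with
all spectral norms at most one, such that
\begin{equation}
  \label{eq:block}
  f_y(v(i,a))=\gamma\,y(i,a)\quad\text{on }\Omega,
  \qquad \gamma\geq\frac{\eta}{q^4\,b^{O(1)}} .
\end{equation}
The number $\gamma$ does not depend on $y$.

\begin{claim}
  \label{claim:linear}
  Let $f$ be a network whose matrices have norm at most one and rank at most
  $r-1$.
  Suppose that in each hidden layer at most $D$ neurons use the identity
  instead of the ReLU.
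  Then there is a ReLU network $\tilde f$ of the same depth, whose matrices
  have norm at most one and rank at most $r$, such that
  \[
    \tilde f\Bigl(\frac{(x,\sqrt{D+1})}{\sqrt{D+2}}\Bigr)
    =\frac{f(x)}{\sqrt{D+2}}
    \qquad\text{whenever }\norm{x}\leq1 .
  \]
\end{claim}
\begin{proof}
  Add zero neurons so that each hidden layer has exactly $D$ identity
  neurons.
  Add one more coordinate that carries the value $\sqrt{D+1}$ from the input
  through all hidden layers.
  This keeps the norms at most one and raises the ranks by at most one.
  Let $O$ be an orthogonal matrix of order $D+1$ whose last column is
  $\mathbf 1/\sqrt{D+1}$.
  The vector $z$ of values of the identity neurons in a layer has
  $\norm{z}\leq1$, so $O(z,\sqrt{D+1})=O(z,0)+\mathbf 1$ has nonnegative
  entries and is fixed by the ReLU.
  Apply $O$ before the activation and $O^\t$ after it, and absorb these
  factors into the adjacent weight matrices.
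  Norms and ranks are unchanged.
  The final rescaling follows from homogeneity.
\end{proof}

Projection onto a half-space bounded by a hyperplane through the origin takes
two layers of this kind: rotate so that the inward normal is a coordinate
axis, apply the ReLU to that coordinate only, and rotate back.
We use such projections to send each input to its own block.

\begin{claim}
  \label{claim:stack}
  Let $J\geq1$, $d:=\lceil\log_2(2J)\rceil$ and $D:=(b+1)(d+2)+2$, and
  suppose that $D+2N+2\leq r$.
  There are $J|\Omega|$ points in the unit ball and a number
  $\gamma'\gtrsim\gamma/(d\sqrt D)$ with the following property.
  Every assignment of the values $0$ and $\gamma'$ to these points is
  realized by a ReLU network of depth $8J+1$ whose matrices have norm at most
  one and rank at most $r$.
\end{claim}
\begin{proof}
  Choose distinct $\sigma_1,\dotsc,\sigma_J\in\{\pm d^{-1/2}\}^d$, and define
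  \[
    p_j:=\frac{(\sigma_j,1)}{\sqrt2},\qquad
    u_j:=\Bigl(\sigma_j,\frac1d-1\Bigr),\qquad
    \tau:=\frac1{\sqrt2\,d}.
  \]
  Then $\langle u_j,p_j\rangle=\tau$, and
  $\langle u_{j'},p_j\rangle\leq-\tau$ for $j'\neq j$.
  The $u_j$ all have the same length, which is at most $\sqrt2$.
  Put $\lambda:=\tau/(1+\norm{u_j}^2)\geq\tau/3$.

  \emph{Gate $j$} sends $p\in\R^{d+1}$ to the projection of $(p,0)$ onto the
  half-space $\{(p',t):\langle u_j,p'\rangle\leq t\}$.
  Call the last coordinate of the result the \emph{register}.
  The gate is positively homogeneous.
  It sends $p$ to $(p,0)$ if $\langle u_j,p\rangle\leq0$, and it sends $p_j$
  to $(p_j-\lambda u_j,\lambda)$.
  For $j'\neq j$,
  \[
    \langle u_{j'},p_j-\lambda u_j\rangle\leq-\tau+\lambda\norm{u_j}^2<0 .
  \]
  So every other gate leaves both $p_j$ and $p_j-\lambda u_j$ unchanged, with
  a zero register.

  The point indexed by $(j,i,a)\in[J]\times\Omega$ consists of the $b+1$
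  groups of coordinates $v(i,a)_t\,p_j$, for $1\leq t\leq b+1$, and an
  \emph{accumulator} coordinate equal to zero.
  It has length at most one.
  Given labelings $y_1,\dotsc,y_J$ of $\Omega$, build a network in $J$
  stages.
  Stage $j$ does the following.
  \begin{enumerate}
    \item It applies gate $j$ to every group (two layers).
    \item It applies $f_{y_j}$ to the vector of the $b+1$ registers,
      producing a number $t$, and copies the groups and the accumulator
      (four layers).
    \item With $s$ the accumulator, it projects $(s,t)$ onto the half-plane
      $\{s\geq t\}$ and discards $t$, while copying the groups (two layers).
  \end{enumerate}
  A last layer outputs the accumulator.
  Every matrix is a direct sum of maps of norm at most one and has rank at
  most $D+2N+1$.
  Every hidden layer has at most $D$ identity neurons.

  Follow the point $(j,i,a)$ through the network.
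  At a stage other than $j$, all registers are zero, so $t=0$.
  The accumulator is nonnegative, so nothing changes.
  At stage $j$, the registers hold $\lambda v(i,a)$.
  By \eqref{eq:block}, $t=\lambda\gamma\,y_j(i,a)$, and the accumulator
  changes from $0$ to $t/2$.
  The output is therefore $\lambda\gamma\,y_j(i,a)/2$.
  Claim~\ref{claim:linear} gives the result with
  $\gamma':=\lambda\gamma/(2\sqrt{D+2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Take
  \[
    q:=2^{\lceil\sqrt{\log r\,\log\log r}\rceil},
    \qquad m:=\lfloor\log_q(r/4)\rfloor .
  \]
  For large $r$ we have $2\leq m\leq q/4$ and $r/(4q)<N\leq r/4$.
  Both $q$ and $m^m$ are $\exp(O(\sqrt{\log r\,\log\log r}))$.

  Let $J:=1$ if $L\leq8$, and $J:=n\wedge\lfloor(L-1)/8\rfloor$ otherwise.
  In both cases $J\geq n\wedge(L/16)$.
  Let $M$ be the smallest power of two that is at least
  $N\vee(4n/(J\kappa))$.
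  Then $J|\Omega|\geq n$ by Claim~\ref{claim:code}, and
  \begin{equation}
    \label{eq:eta}
    \eta^2=\frac NM\geq1\wedge\frac{J\kappa N}{8n}
    \gtrsim\frac1{q^2m^m}\Bigl(1\wedge\frac{Lr^2}{n}\Bigr).
  \end{equation}
  Since $M\leq r\vee n$ and $J\leq n$, both $b$ and $d$ are $O(\log(nr))$.
  The assumption on $n$ gives $D=O(r^{2/3})$, so $D+2N+2\leq r$ for large
  $r$.

  If $L\geq9$, apply Claim~\ref{claim:stack}.
  If $3\leq L\leq8$, apply Claim~\ref{claim:block} to the points
  $x(i,a)/\sqrt3$, dividing each matrix by the bound on its norm.
  In either case we obtain $n$ points of the unit ball and a number
  \[
    \gamma''\geq\frac{\eta}{q^4\log^{O(1)}(nr)}
  \]
  such that every assignment of the values $0$ and $\gamma''$ to the points
  is realized by a network of depth at most $L$.
  The values are nonnegative, so we can append $1\times1$ identity layers to
  make the depth exactly $L$.
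  All matrices have norm at most one and rank at most $r$, and the last is a
  row, so these networks belong to $\cF$.

  Choosing the value $\gamma''$ exactly where $\xi_t=1$ shows that
  $\Rad_n(\cF)\geq\gamma''/2$.
  The theorem follows from \eqref{eq:eta}.
\end{proof}

\end{document}
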